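# Irrelevant Lags: How Unused Causal Structures Overrule Selective Induction Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective induction head finds the lag of an interleaved Markov chain by averaging transition probabilities that attention has normalized over a set of candidate lags. With two candidates it is consistent. We ask whether its choice between two lags can depend on further candidates that it all but ignores, and show that such candidates can dictate the outcome. For every finite set of lags there is a single data source on which adding irrelevant lags produces any prescribed ranking, and approximately any prescribed score ratios. This disproves the claim of D'Angelo, Croce and Flammarion (2025) that the true lag always has the largest expected score. That claim holds on two symbols, fails on three, and also fails for symmetric transition matrices. We then find a repair and determine its size up to a constant factor. With $K$ candidates, an attention sink of weight $20K$ makes the head consistent uniformly over alphabets and chains, whereas every positive weight below $K/10-1$ fails.

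## 1 Introduction

Synthetic sequence models make it possible to read an algorithm off the weights of a transformer. On Markov data, this approach has explained how induction heads (Olsson et al., 2022) estimate transition probabilities in context (Nichani et al., 2024; Edelman et al., 2024). D'Angelo, Croce and Flammarion (2025), hereafter DCF, applied it to model selection. In their task each token depends on the token $k$ positions earlier, and $k$ must be inferred from a candidate set $\mathcal K$. Their *selective induction head* gives each candidate a score and copies the token at the winning lag. Their Claim 1 states that the true lag has the largest expected score. They prove it in special cases, test it numerically, and use it to connect the head with maximum likelihood.

**Irrelevant lags.** A likelihood comparison between two lags is unaffected by the other members of $\mathcal K$. The head appears to share this property, because at each position the ratio of its attention weights on two lags is their likelihood ratio. However, the other candidates enter the softmax denominator, and so decide how much each position counts. Can lags that receive almost no credit themselves decide which lag wins?

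**Control of the selection.** They can. On three symbols, adding even lags to $\{1,3\}$ makes the head switch from the true lag 1 to lag 3, although the added lags together receive a vanishing share of the score. On two symbols this is impossible (Proposition 1). On larger alphabets, the added lags can impose any ranking of the original candidates while the data stay fixed (Proposition 2).

**A repair by an attention sink.** A constant in the softmax denominator limits this reweighting. We prove that the constant needed in the worst case is of order exactly $K=|\mathcal K|$, whatever the alphabet size, mixing time or smallest transition probability (Proposition 3).

The appendix contains the proof of one lemma and of the generalizations in Sec. 4.4.

## 2 Related Work

The closest work is DCF. They prove their claim for two candidates, for candidates whose tokens are mutually independent, and for unnormalized scores. They also remark that similar techniques cover symmetric transition matrices. We know of no later proof or counterexample. Their unnormalized result corresponds to an infinite sink, and Proposition 3 gives a finite weight that works for all chains at once.

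D'Angelo and Flammarion (2026) construct transformers that perform a step of mirror descent on the weights of the mixture transition distribution model of Raftery (1985). The empirical scores studied here are the first EM iterate for those weights from the uniform initialization. Proposition 2 therefore also shows that this iterate can rank the lags arbitrarily, even with infinite data from a single lag. Rajaraman et al. (2024) and Deora et al. (2025) study higher-order chains and the selection of their order.

Attention sinks were documented by Xiao et al. (2024), and Miller (2023) proposed adding 1 to the softmax denominator. Ran-Milo (2026) proves that sinks are necessary in tasks where a head must stay inactive. Here the sink instead removes a statistical bias. Our question is modeled on independence of irrelevant alternatives in social choice, and Proposition 2 is in the spirit of the voting paradoxes of Saari (1989). We use no result from that literature.

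## 3 Interleaved Markov Chains and Selective Induction Heads

**Data.** Let $P$ be an irreducible stochastic matrix on a finite alphabet $\mathcal S$, with stationary law $\pi$. We call $P$ *positive* if all its entries are. In the *lag-$k$ process* $(X_t)_{t\in\mathbb Z}$, the $k$ subsequences $(X_{j+nk})_n$, called *strands*, are independent stationary chains with matrix $P$. Its law is invariant under shifts of $t$. Let $\mathcal K\ni k$ be a finite set of positive integers, with $K=|\mathcal K|$ and $\hat k=\max\mathcal K$. The sequences of DCF have this law from position $\hat k-k+1$ onward.

**Head.** For $c\ge0$ and $r\in\mathcal K$, put

$$
\tilde p_{i,r}=\frac{P(X_{i-r},X_i)}{c+\sum_{l\in\mathcal K}P(X_{i-l},X_i)},\qquad 
\tilde w_r\propto\exp\Big(\frac{\beta}{T-\hat k}\sum_{i=\hat k+1}^T\tilde p_{i,r}\Big),\qquad \sum_r\tilde w_r=1 .
$$

The head predicts $\sum_r\tilde w_rP(X_{T+1-r},\cdot)$, and for $\beta=\infty$ it selects the lag with the largest average. The case $c=0$ is the predictor of DCF, constructed for contiguous lags in their Proposition 1 and extended to other lag sets in their appendix. A *sink of weight $c$* is one extra first-layer key with logit $\log c$ and value zero. Unless stated otherwise, $c=0$.

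**Scores.** The score of lag $r$ is $S_r=\mathbb E\,\tilde p_{0,r}$. Conditioning on the past decomposes it over the columns of $P$:

$$
S_r=\sum_{y\in\mathcal S}S_r(y),\qquad S_r(y)=\mathbb E\Big[\frac{f_kf_r}{c+\sum_{l\in\mathcal K}f_l}\Big],\qquad f_l=P(X_{-l},y). \tag{1}
$$

We set $0/0=0$. The fraction is then at most $\min(f_k,f_r)$ and is continuous in $(c,(f_l))$. Claim 1 of DCF asserts that, for $c=0$,

$$
S_r\le S_k\qquad\text{for every }\mathcal K\text{ and all }k,r\in\mathcal K. \tag{2}
$$

**Lemma 1.**

1. *Let $P$ be positive, with rows not all equal. Almost surely, maximum likelihood selects $k$ for all large $T$. So does the head with $\beta=\infty$ if $S_k>S_r$ for all $r\ne k$. If instead some $S_r>S_k$, then the expected Kullback–Leibler error of the head stays bounded away from zero, for every choice of $\beta=\beta_T\in[0,\infty]$.*
2. *The scores of $P$ can be approximated arbitrarily well by those of a positive matrix with the same stationary law. This matrix is reversible if $P$ is.*
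3. *Split each symbol $y$ into $n_y$ copies, with $P'(x_i,y_j)=P(x,y)/n_y$. Together, the copies of $y$ contribute $\mathbb E[f_kf_r/(n_yc+\sum_lf_l)]$ to the score of $r$. In particular, splitting preserves scores when $c=0$.*

*Proof.* (1) Blocks of $\hat k+1$ consecutive tokens form an irreducible finite chain. By the ergodic theorem, the averages of $\tilde p_{i,r}$ tend to $S_r$. Likewise, the log-likelihood ratio per token between $k$ and $r\neq k$ tends to $\mathbb E\,\mathrm{KL}(P(X_{-k},\cdot)\,\|\,P(X_{-r},\cdot))>0$.

If $S_r>S_k$, then $\tilde w_k\le1/2$ with probability tending to one. Take $x,x'$ with different rows. With fixed positive probability, $X_{T+1-k}=x$ and $X_{T+1-l}=x'$ for every other $l\in\mathcal K$. When both events hold, the total variation error is at least half the distance between these rows. Pinsker's inequality concludes.

(2) Use $(1-t)P+t\mathbf 1\pi^\top$ with $t\downarrow0$, and continuity in (1).

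(3) The split chain projects onto the original one, and each $f_l$ becomes $f_l/n_y$. ∎

## 4 Can Irrelevant Lags Change the Selection?

Write $u=P(X_{-k},\cdot)$ and $v=P(X_{-r},\cdot)$. If $\mathcal K=\{k,r\}$, then

$$
S_k-S_r=\frac12\,\mathbb E\sum_y\frac{(u(y)-v(y))^2}{u(y)+v(y)}\ge0,
$$

which is the two-lag result of DCF. Any violation of (2) is therefore caused by the other candidates. Our first result identifies the alphabets on which this can happen. Let

$$
\mathcal K_m=\{1,3\}\cup\{4,6,\dots,2m+2\}.
$$

**Proposition 1.**

(a) *If $|\mathcal S|=2$, then (2) holds for every $P$.*

(b) *If $|\mathcal S|\ge3$, then for every sufficiently large $m$ there is a positive $P$ such that, with true lag $1$ and candidates $\mathcal K_m$,*

$$
S_3>S_1,\qquad \sum_{l\in\mathcal K_m\setminus\{1,3\}}S_l=O(m^{-1/3}).
$$

In (b), the head with $\beta=\infty$ eventually selects lag 3, almost surely. The gap between the two scores is small in this example. Our main result shows that in general their ratio is unrestricted.

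**Proposition 2.** *Let $\mathcal J$ be a finite set of lags, let $k\in\mathcal J$ be the true lag, and let $\tau>0$. There is one positive matrix $P$ with the following property. For every probability vector $w$ on $\mathcal J$, there is a finite candidate set $\mathcal K\supseteq\mathcal J$ such that*

$$
\Big|\frac{S_r}{\sum_{l\in\mathcal J}S_l}-w_r\Big|<\tau\qquad\text{for all }r\in\mathcal K,
$$

*where $w_r=0$ for $r\notin\mathcal J$.*

For small $\tau$, all $|\mathcal J|!$ rankings of $\mathcal J$ thus occur on the same data, with every added lag ranked below every original one.

### 4.1 Proof of Proposition 1: Two Symbols versus Three

**Two symbols.** Condition on the past. If $X_{-k}=X_{-r}$, the contribution to $S_k-S_r$ is zero. Otherwise $u$ and $v$ are the two rows of $P$, and the denominator is $Kz$, where $z=\lambda u+(1-\lambda)v$ for some $\lambda\in(0,1)$. Since $u=z+(1-\lambda)(u-v)$ and $\sum_y(u-v)=0$,

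$$
\sum_y\frac{u(u-v)}{Kz}=\frac{1-\lambda}{K}\sum_y\frac{(u-v)^2}{z}\ge0 .
$$

**The chain on three symbols.** By parts 2 and 3 of Lemma 1, it suffices to give an irreducible example on $\{A,B,Z\}$. In this order, take

$$
P=\begin{pmatrix}0&1-\varepsilon&\varepsilon\\ 1&0&0\\ p&q&\eta\end{pmatrix}, \tag{3}
$$

$$
n=m^{1/3},\qquad \varepsilon=n^{-4},\qquad \eta=n^{-2},\qquad q=\tfrac1{10},\qquad p=1-q-\eta .
$$

The chain alternates between $A$ and $B$, and a rare $Z$ may flip the phase. The even lags inflate the denominator of any symbol that is out of phase with the past, which suppresses the evidence carried by a flip. We will see that the remaining evidence from an isolated $Z$ cancels, and that the pair $ZZ$ favors the wrong lag.

Stationarity gives $\pi_Z=\pi_A\varepsilon/(1-\eta)$ and $\pi_A,\pi_B=\frac12+O(\varepsilon)$. Put $\rho=\pi_A\varepsilon$. By (1), $S_1-S_3=\mathbb EG$, where

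$$
G=\sum_y\frac{u(y)(u(y)-v(y))}{u(y)+v(y)+W(y)},\qquad u=P(X_{-1},\cdot),\quad v=P(X_{-3},\cdot),\quad W=\sum_{j=1}^mP(X_{-2j-2},\cdot).
$$

Column $y$ contributes at most $u(y)$ in absolute value, so $|G|\le1$. Also $G=0$ when $X_{-1}=X_{-3}$.

**The contribution of the even lags.** Given $X_{-4}$, the vector $W$ is independent of $X_{-3},X_{-2},X_{-1}$. The sequence $X_{-4},X_{-6},\dots,X_{-2m-2}$ is a Markov chain. Its probability of staying at $x\in\{A,B\}$ is $P^2(x,x)\ge1-\varepsilon$. Let $R$ be the length of its initial constant run. Given $X_{-4}=x\in\{A,B\}$, we have $\mathbb P(R=j)\le\varepsilon$ for $j<m$, and hence

$$
W\ge R\,P(x,\cdot),\qquad \mathbb E\frac1R\le\frac1m+\varepsilon(1+\log m)=O(n^{-3}),\qquad \mathbb P(R<m)\le\frac1n .
$$

This gives three cases.

- **$X_{-4}=A$.** Column $B$ contributes $O(1/R)$. Column $Z$ contributes at most $\eta^2/(R\varepsilon)=1/R$ in absolute value. Moreover, $W(A)=0$ with probability $1-O(1/n)$.
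- **$X_{-4}=B$.** Column $A$ contributes $O(1/R)$. Moreover, $W=(m,0,0)$ with probability $1-O(1/n)$.
- **$X_{-4}=Z$.** Then $X_{-6}=B$ with probability $\pi_B\varepsilon/\pi_Z=1-O(\eta)$. Hence $W=(m-1+p,\,q,\,\eta)$ with probability $1-O(1/n)$.

**Summing over the last four tokens.** Exactly fourteen words $X_{-4}X_{-3}X_{-2}X_{-1}$ have positive probability and satisfy $X_{-1}\ne X_{-3}$. Put

$$
\Theta=\mathbb E\Big[\frac{1-p}{1+p+W(A)}\,\Big|\,X_{-4}=A\Big].
$$

The three cases give the following table.

| Word | Probability divided by $\rho$ | Conditional mean of $G$ |
|---|---|---|
| $ABAZ$ | $1-\varepsilon$ | $-p\Theta+O(n^{-3})$ |
| $AZAB$ | $p(1-\varepsilon)$ | $\Theta+O(n^{-3})$ |
| $AZBA,\ AZZA,\ BAZB$ | $O(1)$ | $O(n^{-3})$ |
| $AZZB$ | $\eta q$ | $\frac{1-p}{1+p}+O(1/n)$ |
| $BAZZ$ | $\eta(1+O(\varepsilon))$ | $-\frac{q(1-q)}{1+q}+O(1/n)$ |
| $ZZBA$ | $\eta q/(1-\eta)$ | $\frac{1-q}{1+2q}+O(1/n)$ |
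| $ZZAB$ | $O(\eta)$ | $O(1/n)$ |
| $ZAZB,\ ZAZZ,\ ZBAZ,\ ZZZA,\ ZZZB$ | $O(\varepsilon)$ | $O(1)$ |

The terms in $\Theta$ cancel exactly. Therefore

$$
S_1-S_3=\rho\eta\Big[\frac{q(1-p)}{1+p}-\frac{q(1-q)}{1+q}+\frac{q(1-q)}{1+2q}+O(1/n)\Big]. \tag{4}
$$

The bracket tends to $\frac1{190}-\frac9{110}+\frac3{40}=-\frac{13}{8360}$. Thus $S_3>S_1$ for large $m$.

Finally, with probability $1-O(1/n)$ the last $2m+2$ tokens contain no $Z$, and so they alternate. Rows $A$ and $B$ have disjoint supports, so on this event $\tilde p_{0,1}=\tilde p_{0,3}=1/2$. The other scores therefore sum to $O(1/n)$. ∎

### 4.2 Proof of Proposition 2: Prescribing the Scores

We use two groups of added lags. A distant group suppresses every column of $P$ but one. A nearer group then suppresses every past but one within that column.

For a process $Y$ of lag $k$, let $\xi_l\in\{0,1\}$ be independent of $Y$ and depend only on $l\bmod k$. We take $\xi_l=1$ when $k\mid l$, and independent fair bits on the other residues. For a finite set $\mathcal L\ni k$, a function $F$ with values in $[0,1]$, and $\theta\ge0$, define

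$$
\Gamma_r(Y,F,\theta,\mathcal L)=\mathbb E\Big[\frac{g_kg_r}{\theta+\sum_{l\in\mathcal L}g_l}\Big],\qquad g_l=\xi_lF(Y_{-l}),
$$

for $r\in\mathcal L$, and $\Gamma_r=0$ for $r\notin\mathcal L$.

**First step: distant lags act as a sink that depends on the symbol.** The following lemma is proved in App. A.

**Lemma 2.** *Let $Q$ be irreducible on $\mathcal B$, with stationary law $\mu$ and lag-$k$ process $Y$. Let $h:\mathcal B\to[0,\infty)$ be nonzero. For large $M$ there are irreducible matrices $P_M$ on $\mathcal B\times\{+,-\}$ and numbers $\lambda_M>0$ with the following property. For every finite $\mathcal L\ni k$, there are integers $L_M$ such that the scores of $P_M$ with candidates $\mathcal K=\mathcal L\cup\{k(L_M+j):1\le j\le M\}$ satisfy*

$$
\max_{r\in\mathcal K}\Big|\frac{S_r}{\lambda_M}-\sum_{y\in\mathcal B}\Gamma_r\big(Y,Q(\cdot,y),h(y),\mathcal L\big)\Big|\longrightarrow0\qquad(M\to\infty).
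$$

*The stationary law of $P_M$ is $\pi(x,\pm)=\mu(x)/2$, and $P_M$ is reversible if $Q$ is.*

**Second step: isolating an arbitrary column.**

**Lemma 3.** *Let $P_0$ be irreducible, with stationary law $\nu$ and lag-$k$ process $Y$. Let $F$ be a nonzero function on its states with values in $[0,1]$, and let $\theta\ge0$. Fix finitely many finite sets $\mathcal L_i\ni k$ and a tolerance $\tau'>0$. There are a positive $P$ and a number $\lambda>0$ such that, for each $i$, adding one block of consecutive multiples of $k$ to $\mathcal L_i$ gives*

$$
|S_r/\lambda-\Gamma_r(Y,F,\theta,\mathcal L_i)|<\tau'\qquad\text{for every candidate }r.
$$

*If $P_0$ is reversible and $\nu,F$ are rational, then $P$ can be taken reversible with rational stationary law.*

*Proof.* Add a state $*$. For rational $\delta\in(0,1)$ and old states $x,x'$, set

$$
Q(x,x')=(1-\delta)P_0(x,x')+\delta(1-F(x))\mathbf 1[x=x'],\qquad Q(x,*)=\delta F(x),\qquad Q(*,x)=\frac{\nu(x)F(x)}{\nu(F)},
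$$

where $\nu(F)=\sum_x\nu(x)F(x)$. This matrix is irreducible, its stationary law is proportional to $(\nu,\delta\nu(F))$, and it is reversible if $P_0$ is. As $\delta\to0$, its finite-dimensional laws converge to those of $P_0$.

Take $h(*)=\delta\theta$, and $h=\delta^{-2}$ on the old states. In the sum of Lemma 2, the old states contribute at most $\delta^2$ in total. By homogeneity and continuity, the state $*$ contributes $\delta(\Gamma_r(Y,F,\theta,\mathcal L_i)+o(1))$. Choose $\delta$ small, then $M$ large enough for all $i$, and put $\lambda=\delta\lambda_M$. Part 2 of Lemma 1 makes the matrix positive. ∎

**Third step: selecting a past.** Choose positive probability vectors $w^1,\dots,w^n$ on $\mathcal J$ such that every probability vector is within $\tau/2$ of one of them in each coordinate. Let $d=\max\mathcal J$, and let $N>nd$ be prime. Let $P_0$ be the rotation $x\mapsto x+k$ of $\mathbb Z_N$. Its lag-$k$ process is

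$$
Y_{-l}=\omega_l-l,
$$

where the phase $\omega_l$ depends only on $l\bmod k$, and the $k$ phases are independent and uniform.

For $1\le i\le n$ and $r\in\mathcal J$, the points $id-r$ are distinct. Set

$$
F(id-r)=\alpha^i_r:=\begin{cases}w^i_r/(N+1),&k\mid r,\\ w^i_r,&k\nmid r,\end{cases}
$$

and $F=0$ elsewhere. The support $\mathcal A$ of $F$ is a nonempty proper subset of $\mathbb Z_N$. Let $\alpha_{\min}$ be the smallest positive value of $F$. For an integer $m$, take

$$
\theta=\sqrt m,\qquad \mathcal L_i=\mathcal J\cup\{1\le l\le mkN:\ id-l\notin\mathcal A\}.
$$

Let $E_i$ be the event that every strand has $\xi=0$ or $\omega=id$. On $E_i$, we have $g_r=\xi_r\alpha_r^i$ for $r\in\mathcal J$, and $g_l=0$ for all added lags.

Outside $E_i$, some strand has $\xi=1$ and $\omega\ne id$. Since $N$ is prime, $\mathcal A$ is invariant under no nonzero translation. So there is $x\notin\mathcal A$ with $x+\omega-id\in\mathcal A$. By the Chinese remainder theorem, $m$ of the added lags on that strand satisfy $id-l\equiv x\pmod N$. Each of them has $g_l\ge\alpha_{\min}$. Thus the complement of $E_i$ contributes at most $1/(m\alpha_{\min})$ to any $\Gamma_r$.

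As $m\to\infty$, it follows that $\theta\Gamma_l\to0$ uniformly over the added lags. For $r\in\mathcal J$,

$$
\theta\,\Gamma_r\longrightarrow\alpha_k^i\alpha_r^i\,\mathbb P(E_i,\ \xi_r=1)=\frac{\alpha_k^i\,\mathbb P(E_i)}{N+1}\;w_r^i .
$$

The equality holds because $\mathbb P(\xi_r=1\mid E_i)$ is $1$ if $k\mid r$ and is $1/(N+1)$ otherwise. The factor in front of $w^i_r$ is positive and independent of $r$.

Fix $m$ large, and apply Lemma 3 to $\mathcal L_1,\dots,\mathcal L_n$ with $\tau'$ small. For the resulting matrix $P$, the $i$-th candidate set has normalized scores within $\tau/2$ of $w^i$. ∎

### 4.3 Restoring Agreement with Maximum Likelihood

Both counterexamples rely on a denominator that varies widely between positions. A sink reduces this variation. It is not obvious that one finite weight works for all chains, since the advantage of the true lag can be arbitrarily small.

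**Proposition 3.**

(a) *If $c\ge20K$, then for every $P$, every set of $K$ candidates, and all candidates $k,r$,*

$$
S_k-S_r\ \ge\ \frac1{20c}\,\mathbb E\,\big\|P(X_{-k},\cdot)-P(X_{-r},\cdot)\big\|_2^2 .
$$

*In particular, if $P$ is positive with rows not all equal, then almost surely the head with $\beta=\infty$ agrees with maximum likelihood for all large $T$.*

(b) *If $0<c<K/10-1$, there is a positive $P$ for which $S_3>S_1$ with true lag $1$ and the $K$ candidates $\mathcal K_{K-2}$.*

The sink logit needed in the worst case is thus $\log K+O(1)$. Adding 1 to the denominator already fails with 21 candidates.

*Proof of (a).* Fix $r\ne k$ and a column $y$. Put $f_l=P(X_{-l},y)$ for all $l\in\mathbb Z$, and

$$
\Psi=\Big(c+\sum_{l\in\mathcal K}f_l\Big)^{-1},\qquad \sigma^2=\mathbb E(f_k-f_r)^2,\qquad \Lambda=K/c^2 .
$$

Below, $\|\cdot\|$ is the $L^2$ norm. We have

$$
2\big(S_k(y)-S_r(y)\big)=\mathbb E[(f_k-f_r)^2\Psi]+\mathbb E[(f_k^2-f_r^2)\Psi]. \tag{5}
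$$

The first term is at least $(1/c-\Lambda)\sigma^2$. We show that the second is at most $17\Lambda\sigma^2$ in absolute value.

**Regeneration.** There is $p\in[0,1]$ such that

$$
\mathbb E[f_k(f_k-p)^2]\le\sigma^2. \tag{6}
$$

If $k\nmid r$, then $f_k$ and $f_r$ are independent, so $\sigma^2=2\operatorname{Var}f_k$ and we take $p=\mathbb Ef_k$.

If $r=jk$ with $j\ge2$, take $p=P^{j-1}(y,y)$. Given $X_{-r}$, the event $X_{-r+k}=y$ has probability $f_r$. Given also this event, $f_k$ has mean $p$. Jensen's inequality yields $\sigma^2\ge\mathbb E[f_r(f_r-p)^2]$, which is (6) by stationarity.

**Shifting.** Let $\Psi'=(c+\sum_{l\in\mathcal K}f_{l+k-r})^{-1}$. Each $f_l-f_{l+k-r}$ has norm $\sigma$, so $\|\Psi-\Psi'\|\le\Lambda\sigma$. For any function $\phi$, stationarity gives

$$
\big|\mathbb E[(\phi(f_k)-\phi(f_r))\Psi]\big|=\big|\mathbb E[\phi(f_k)(\Psi-\Psi')]\big|\le\Lambda\sigma\,\|\phi(f_k)\|. \tag{7}
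$$

**Rounding.** Let $b(t)=p\,\mathbf 1[t\ge p/2]$ and $e(t)=t-b(t)$. We decompose

$$
t^2=t(t-p)+p\,e(t)+p\,b(t).
$$

By (6), (7) and $f_k\le1$, the first summand contributes at most $\Lambda\sigma^2$ to the second term of (5). If $p=0$ there is nothing more to bound, so assume $p>0$.

Checking $t\ge p/2$ and $t<p/2$ separately gives $p\,e(t)^2\le2t(t-p)^2$. Hence $\|e(f_l)\|\le\frac32\sigma/\sqrt p$. By (7), the second summand contributes at most $\frac32\Lambda\sigma^2$.

For the third, let $\Delta=b(f_k)-b(f_r)$. Then $\mathbb E\Delta=0$ and $|\Delta|\in\{0,p\}$. Also $\|\Delta\|\le\sigma+2\|e(f_k)\|\le4\sigma/\sqrt p$. Put $\bar\Psi=(c+\sum_{l\in\mathcal K}b(f_l))^{-1}$. This variable lies in an interval of length $\Lambda p$, and $\|\Psi-\bar\Psi\|\le\frac32\Lambda\sigma/\sqrt p$. Therefore

$$
p\,|\mathbb E[\Delta(\Psi-\bar\Psi)]|\le6\Lambda\sigma^2,\qquad 
p\,|\mathbb E[\Delta\bar\Psi]|\le\frac{\Lambda p^2}{2}\,\mathbb E|\Delta|=\frac{\Lambda p}{2}\,\mathbb E\Delta^2\le8\Lambda\sigma^2 .
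$$

The four bounds add up to at most $17\Lambda\sigma^2$. By (5),

$$
2\big(S_k(y)-S_r(y)\big)\ge\frac{\sigma^2}{c}\Big(1-\frac{18K}{c}\Big)\ge\frac{\sigma^2}{10c}.
$$

Summing over $y$ proves the inequality, and Lemma 1 gives the last assertion. ∎

*Proof of (b).* Take the matrix (3) with $(p,q,\eta)=(\frac14,\frac34,0)$ and a free parameter $\varepsilon$. Add a symbol $A'$ with the same row as $A$, and let $B$ move to $A$ or $A'$ with probability $\frac12$ each. Identifying $A'$ with $A$ recovers the chain (3). Column $A$ equals $\frac12$ at $B$, equals $\frac14$ at $Z$, and vanishes elsewhere.

Keep $m=K-2$ fixed and let $\varepsilon\to0$. Among the fourteen words of Sec. 4.1, only $ABAZ$, $AZAB$, $AZBA$ and $BAZB$ have probability of order $\varepsilon$. Their probabilities divided by $\varepsilon/2$ tend to $1,\frac14,\frac34,\frac34$. Given any of them, all even lags carry the first letter of the word with probability tending to one. Hence

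$$
\frac{S_1(A)-S_3(A)}{\varepsilon/2}\longrightarrow
\frac{-\frac1{16}+\frac14\cdot\frac18}{c+\frac34}+\frac{\frac34\cdot\frac14}{c+\frac{K-1}2}.
$$

This limit is negative exactly when $K>10c+10$. Fix $\varepsilon$ with $S_1(A)<S_3(A)$, and split every symbol other than $A$ into $n$ copies. By part 3 of Lemma 1, column $A$ is unchanged, while the other columns contribute at most $1/(nc)$ in total to each score. Take $n$ large and apply part 2. ∎

### 4.4 Generalizations and Special Cases

Without a sink, three natural restrictions all fail to rescue (2). The proofs are in App. B.

**Symmetric matrices.** Inequality (2) fails for some positive symmetric $P$. The remark of DCF about symmetric kernels therefore does not hold for general lag sets.

**A single gap.** It fails for some positive $P$ with true lag 1 and a candidate set that is a union of two intervals.

**A flatter first layer.** Suppose the first-layer logits are $\gamma\log P$ for a fixed $\gamma\in(0,1]$. For every such $\gamma$, there is still a positive chain on three symbols, with true lag 1, for which lag 3 outscores lag 1.

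## 5 Discussion

Our results concern the predictor that DCF construct. A network trained on one of our chains could learn different weights, and we make no claim about training. The counterexamples without a sink use rare transitions and very large candidate sets, whose size we have not optimized. They are compatible with the numerical evidence of DCF, which uses random matrices and twelve lags.

We have not settled (2) when $\mathcal K$ is a single interval and $c=0$. A proof in that case would have to combine different columns, because App. B gives an interval and a symbol $y$ with $S_2(y)>S_1(y)$ at true lag 1. The best constant in Proposition 3, which lies between $1/10$ and $20$, is also open.

## 6 Conclusion

Normalizing evidence at each position lets candidate lags influence comparisons in which they take no part. This can make a selective induction head inconsistent on three symbols, and on larger alphabets it can produce any ranking from the same data. A sink whose weight is proportional to the number of candidates restores consistency for all positive chains with an identifiable lag, and no smaller order of weight does.

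## Appendix

**Organization of the Appendix.** App. A proves Lemma 2. App. B proves the statements of Sec. 4.4.

## A Distant Lags as a Sink

**The matrix.** Put $H=\sum_yh(y)$ and $C=1+\max_xh(x)/\mu(x)$. For $M>C$ and a sign $s$, define

$$
P_M((x,s),(y,s))=\Big(1-\frac CM\Big)Q(x,y)+\frac{\mathbf 1[x=y]}M\Big(C-\frac{h(x)}{\mu(x)}\Big),
$$

$$
P_M((x,s),(y,-s))=\frac{h(x)h(y)}{MH\mu(x)} .
$$

Direct summation shows that $P_M$ is stochastic with stationary law $\mu/2$. It is irreducible, has positive diagonal, and is reversible if $Q$ is. We can generate the chain so that each step, independently with probability $1-C/M$, is *ordinary*: it keeps the sign and moves the first coordinate by $Q$.

Fix $M$. By convergence to stationarity, we can choose $L_M>\max\mathcal L$ so that the tokens at the distant lags are within $1/M$, in total variation, of being independent of those at the lags in $\mathcal L$. We may therefore replace them by an independent stationary chain $V_1,\dots,V_M$.

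By symmetry it suffices to treat a column $(y,+)$. The distant lags add

$$
W=\sum_{j=1}^MP_M(V_j,(y,+))
$$

to its denominator. Let $E$ be the event that all $V_j$ have sign $-$, and put

$$
\lambda_M=\mathbb P(E)\ge\tfrac12(1-C/M)^M .
$$

This is bounded away from zero as $M\to\infty$.

**On $E$, the added term tends to $h(y)$.** Let $x_j$ be the first coordinate of $V_j$. On $E$,

$$
W=\frac{h(y)}H\cdot\frac1M\sum_{j=1}^M\frac{h(x_j)}{\mu(x_j)} .
$$

The average tends to $H$ in $L^1$, without conditioning on $E$. To see this, cut it into blocks of length $b$. Each block is within $bC/M$ in total variation of a stationary $Q$-chain. Let $M\to\infty$, then $b\to\infty$, and apply the ergodic theorem for $Q$.

**Outside $E$, it diverges.** Let $j_0$ be the first index with sign $+$, and fix $b<M$. The event $M-b<j_0\le M$ requires a non-ordinary step among the last $b$, so its probability is at most $bC/M$. If $j_0\le M-b$, the next $b$ steps are ordinary except with probability $bC/M$. In that case $W$ is at least $1-C/M$ times the sum of $Q(\cdot,y)$ along $b$ steps of a $Q$-chain. By irreducibility, this sum diverges almost surely as $b\to\infty$, from every initial state. Letting $M\to\infty$ and then $b\to\infty$ gives

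$$
\mathbb E\big[\mathbf 1_{E^c}\min(1,1/W)\big]\longrightarrow0. \tag{8}
$$

The fraction in (1) is at most $\min(1,1/W)$. So $E^c$ contributes $o(1)$ to every score, uniformly over candidates.

**The scores.** If $r$ is a distant lag, then $f_r\le C/M$ on $E$. Together with (8), this gives $S_r(y,+)\to0$ uniformly over the distant lags.

Now let $r\in\mathcal L$. With probability $1-O(1/M)$, all steps among the last $\max\mathcal L$ tokens are ordinary. Given this, the first coordinates follow the lag-$k$ process $Y$ of $Q$, and the strands carry independent uniform signs. Thus

$$
f_l=\mathbf 1[\text{the strand of }l\text{ has sign }+]\;Q(Y_{-l},y)+O(1/M).
$$

The fraction in (1) is $O(1/M)$ unless the strand of $k$ has sign $+$, which has probability $\frac12$. Given that sign, the indicators have the law of $(\xi_l)$. Independence of the distant block and uniform continuity of the fraction on compact sets now give

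$$
S_r(y,+)=\tfrac12\lambda_M\,\Gamma_r\big(Y,Q(\cdot,y),h(y),\mathcal L\big)+o(1).
$$

Sum over $y$ and both signs, and divide by $\lambda_M$. ∎

## B Proofs of the Generalizations

Throughout, $k=1$, so that $\xi_l=1$ for all $l$.

**Symmetric matrices.** On $\{0,\frac12,1\}$, let $P_0$ send $x$ to $1-x$ with probability $1-\zeta$, and to a uniform state otherwise. This matrix is symmetric. Take $F(x)=x$, $\theta=0$ and

$$
\mathcal L=\{1,r\}\cup\{r+1,r+3,\dots,r+2m-1\}.
$$

Let $u,v$ be independent and uniform on the three states. Letting $r\to\infty$ and then $\zeta\to0$ gives

$$
\Gamma_1-\Gamma_r\longrightarrow\mathbb E\,\frac{u(u-v)}{u+v+m(1-v)} .
$$

As $m\to\infty$, only $(u,v)=(\frac12,1)$ contributes, and the right side tends to $-1/54$. So $\Gamma_r>\Gamma_1$ for suitable $m,\zeta,r$.

Lemma 3 gives a positive reversible $P$ with rational $\pi$ and $S_r>S_1$. Split each symbol $y$ into $n_y$ copies, with $n_y$ proportional to $\pi(y)$. Reversibility gives $P(x,y)/n_y=P(y,x)/n_x$, so the new matrix is symmetric. Its scores are unchanged by Lemma 1. ∎

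**A single gap.** Let $g$ be a smooth probability density supported in $(-a,a)$, with $a<1/4$. Let $\psi$ be a fixed smooth probability density supported in $(\frac14,\frac34)$. Let $x$ be the 2-periodic extension of $g(t)+2g(t-1)+5\psi(t)$, and put

$$
D(t)=\int_{t-1}^tx(s)\,ds\ge1 .
$$

Take the rotation $j\mapsto j+1$ of $\mathbb Z_{2m}$, with $F(j)=x(j/m)/\max x$, $\theta=0$ and $\mathcal L=\{1,\dots,m\}$. Riemann summation and integration by parts give

$$
m^2(\max x)(\Gamma_1-\Gamma_2)\longrightarrow\frac12\int_0^2\frac{xx'}{D}=\frac14\int_0^2\frac{x^2D'}{D^2},\qquad D'(t)=x(t)-x(t-1).
$$

The last integrand vanishes outside three regions of a period.

- For $|t|<a$, we have $x=g$, $D'=-g$ and $D\le2$.
- For $|t-1|<a$, we have $x=2g(t-1)$, $D'=g(t-1)$ and $D\ge5$.
- On the support of $\psi$, we have $x=D'=5\psi$ and $D\ge1$.

The last integral is therefore at most $(\frac4{25}-\frac14)\int g^3+125\int\psi^3$. Since $\int g^3\ge(2a)^{-2}$, it is negative for small $a$. Thus $\Gamma_2>\Gamma_1$ for large $m$, and Lemma 3 gives $S_2>S_1$ after adding one interval of lags.

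For small $\delta$, the matrix $Q$ in the proof of Lemma 3 already has $S_2(*)>S_1(*)$ with candidates $\{1,\dots,m\}$. This is the single-column failure mentioned in Sec. 5. ∎

**A flatter first layer.** Repeat Sec. 4.1 with a fixed $q\in(0,1)$. The summands of $G$ become

$$
\frac{u(u^\gamma-v^\gamma)}{u^\gamma+v^\gamma+W},
$$

where $W$ now sums entrywise $\gamma$-th powers of rows. They are still bounded by $u$ in absolute value, and are continuous in $P$. When $X_{-4}=A$, column $Z$ contributes at most $\eta^{1+\gamma}/(R\varepsilon^\gamma)=\eta^{1-\gamma}/R\le1/R$. All other error bounds are unchanged.

The words $ABAZ$ and $AZAB$ still cancel, since $p(p^\gamma-1)+p(1-p^\gamma)=0$. The bracket in (4) now tends to

$$
q\left[\frac{1-(1-q)^\gamma}{1+(1-q)^\gamma}-\frac{q^\gamma(1-q^\gamma)}{(1+q^\gamma)(1+2q^\gamma)}\right].
$$

As $q\downarrow0$, the two fractions are asymptotic to $\gamma q/2$ and $q^\gamma\ge q$. The limit is therefore negative for small $q$. Take $m$ large, and make the matrix positive as in Lemma 1. ∎
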